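# Localized critical point of the Anderson transition on hyperbolic lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inverse participation ratio (IPR) is predicted to jump at the Anderson transition on the Bethe lattice, so that critical states look localized. We prove this property and show that it does not depend on the absence of loops. It holds on the regular tilings of the hyperbolic plane, on Cayley graphs of non-elementary hyperbolic groups, and on a wider class of infinite transitive graphs. The site energies are independent, with a bounded density. The energy is taken inside the band: it is a point of the hopping spectrum plus a value near which the density is bounded below. In this region the localized phase is a closed subset of the energy–disorder plane, and the IPR is locally uniformly bounded below, up to and including the phase boundary. The complement is an open phase with zero IPR and purely absolutely continuous spectrum. For the box distribution we prove that this second phase exists near the band edge if the width is smaller than the coordination number minus the norm of the hopping operator. Hyperbolic lattices with box disorder thus have an Anderson transition, and the IPR is discontinuous at it.

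## I. INTRODUCTION

At an Anderson transition [1] in a finite dimension $d$, eigenstates are expected to be multifractal [2]. The inverse participation ratio (IPR), $P_2=\sum_x|\psi(x)|^4$, should then tend continuously to zero as the transition is approached from the localized side.

Tree-like graphs are predicted to behave differently. In their study of random regular graphs (RRG), Tikhonov and Mirlin [3] argued that $P_2$ is of order unity at the critical point itself, and that this underlies the slow critical dynamics and the critical level statistics. Their argument combines the Bethe-lattice solution [4,5] with continuity from the localized side. Later numerical work supports a finite jump of $P_2$ [6].

These results rest on the self-consistency equation of Ref. [7], which is exact because a tree has no loops. It has been argued that loops destroy the Bethe-lattice critical behavior in every finite dimension [8]. One would therefore like to know whether a localized critical point is a peculiarity of trees or a stable type of criticality. Hyperbolic lattices are the natural test: their volume grows exponentially, but every bond lies on short loops. A transition on such lattices has been found numerically [9] and analyzed by field theory [10].

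Less is known rigorously. Localization at strong disorder holds on all graphs of bounded degree [11,12]. Absolutely continuous spectrum is known on trees and Bethe strips [13–16], and has recently been announced for $\mathbb Z^d$ with $d\ge3$ [17]. Mobility edges have been established on trees and RRG of large degree with unbounded potentials [18,19]; those theorems describe the open intervals on either side of the edge. We know of no published proof of the jump of the IPR, even on a tree, or of a delocalized phase on a hyperbolic tiling.

We study infinite transitive graphs that satisfy a geometric condition, called (C) in Sec. II. It holds for hyperbolic tilings and for the Bethe lattice of any degree $D\ge3$. For site energies with a bounded density, and inside the band in the sense of Eq. (2), we prove the following.

- (i) The localized phase is closed. Every critical point is localized.
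- (ii) The IPR is bounded below in the localized phase, locally uniformly up to the phase boundary.
- (iii) At all other points the IPR vanishes, and the spectrum in that region is purely absolutely continuous.
- (iv) For the box distribution both phases are non-empty, so a transition with a jump of the IPR takes place.

The proof of (i)–(iii) counts the sites at which a wavefunction branches. This idea comes from percolation theory, namely from the trifurcation argument of Burton and Keane [20] and from mass transport on non-amenable graphs [21]. One step is a fixed-energy form of the simplicity of singular spectrum [22], a principle used on trees in Ref. [16]. The proof of (iv) uses a version of the resonant delocalization of Aizenman and Warzel [15,23].

Section II defines the model and the class of graphs. Section III proves (i)–(iii), and Sec. IV proves (iv). Section V summarizes the results and their limits.

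## II. MODEL

Let $\mathbb G$ be an infinite connected simple graph with finite coordination number $D$ and a marked site $o$. We assume that a group $\Gamma$ acts on $\mathbb G$ by automorphisms, transitively on the sites and with finite stabilizers. The Hamiltonian is
$$
H=A+V,\qquad V_x=W\epsilon_x, \tag{1}
$$
where $A$ is the adjacency operator and $W>0$. The $\epsilon_x$ are independent, with a common bounded density $\gamma$.

Let $J$ be the open set of points in a neighborhood of which $\gamma$ is bounded below by a positive constant. We work in the open region
$$
\mathcal D=\{(E,W):\ E\in\operatorname{spec}A+WJ\}. \tag{2}
$$
For Gaussian disorder, $\mathcal D$ is the whole half-plane. For the box distribution on $[-\frac12,\frac12]$, it contains at each $W$ the whole spectrum except finitely many points.

### A. Green functions and the IPR

Put $z=E+i\eta$ with $\eta>0$, and $G=(H-z)^{-1}$. Let $G^{(B)}$ be the resolvent with the sites of $B$ removed, extended by zero. The Schur complement formula gives
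$$
G(\cdot,x)=\frac{\phi_x}{V_x-w_x},\qquad \phi_x=\delta_x-G^{(x)}A\delta_x,\qquad w_x=z+\langle A\delta_x,G^{(x)}A\delta_x\rangle . \tag{3}
$$
Neither $\phi_x$ nor $w_x$ depends on $V_x$. We have $\phi_x(x)=1$ and
$$
\operatorname{Im}w_x=\eta\|\phi_x\|^2,\qquad \operatorname{Im}G(x,x)=\eta\|G(\cdot,x)\|^2 .
$$
The dependence of $G$ on a single potential $V_y$ is
$$
G(\cdot,x)=G^{(y)}(\cdot,x)+G(x,y)\,\phi_y,\qquad G(x,y)=\frac{\phi_y(x)}{V_y-w_y}. \tag{4}
$$
If $U\ge0$ does not depend on $V_x$, integration over $V_x$ gives
$$
\mathbb E[U\operatorname{Im}G(x,x)]\le C\,\mathbb E\,U, \tag{5}
$$
with $C=\pi\|\gamma\|_\infty/W$.

By the spectral theorem, $\|\phi_o\|^2$ increases as $\eta\downarrow0$. Call its limit $Z=Z(E,W)\in[1,\infty]$. Following Simon and Wolff [24], we define the localized phase and its complement by
$$
\mathcal L=\{(E,W)\in\mathcal D:\ Z<\infty\ \text{almost surely}\},\qquad \mathcal M=\mathcal D\setminus\mathcal L .
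$$
Their sections at fixed $W$ are $\mathcal L_W$ and $\mathcal M_W$. A *critical point* is a point of $\mathcal D$ in the closure of both sets. As in Ref. [3], the IPR on an infinite graph is read off from the small-$\eta$ behavior of
$$
P_2(E,W;\eta)=\frac{\eta\,\mathbb E|G(o,o)|^2}{\mathbb E\operatorname{Im}G(o,o)}=\frac{\mathbb E\big[\|\phi_o\|^{-2}\operatorname{Im}G(o,o)\big]}{\mathbb E\operatorname{Im}G(o,o)}. \tag{6}
$$

We use three standard facts, which hold on any graph of bounded degree.

- **(F1)** $\mathbb E|G^{(B)}(x,y)|^{1/2}$ is bounded by a constant depending only on $\|\gamma\|_\infty/W$, for all $B,x,y,z$ [11,12].
- **(F2)** For large $W$, $\sup_z\sum_x\mathbb E|G(o,x)|^{1/2}<\infty$ [11,12].
- **(F3)** Let $\sigma$ be the spectral measure of $\delta_o$, and fix all potentials except $V_o$. Then $\int\sigma(I)\,dV_o=|I|$ for every Borel set $I$. On the set of energies where $Z<\infty$, the measure $\sigma$ is purely atomic, and an atom has mass $1/Z$. On the set where $w_o(E+i0)$ is finite with positive imaginary part, $\sigma$ is absolutely continuous [24].

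### B. Geometry

Call a set $S$ of sites *wide* if, for every $\varepsilon>0$, there are $g_1,\dots,g_N\in\Gamma$ such that each site is missed by at most $\varepsilon N$ of the translates $g_lS$.

**Condition (C).** There are wide sets $S_1,\dots,S_k$ and a number $M$ such that, for any sites $x_1,\dots,x_k$, at most $M$ elements $g\in\Gamma$ satisfy $x_i\in gS_i$ for all $i$.

On a tree one may take three branches at a site, and (C) then expresses the fact that three points have a single center. Averaging (C) over independent points $x_i$ gives, for every probability measure $\mu$ on the sites,
$$
\sum_{g\in\Gamma}\ \prod_{i=1}^k\mu(gS_i)\le M. \tag{7}
$$

Recall that a *convergence group* is a group acting on a compact metrizable space so that its action on triples of distinct points is properly discontinuous. It is non-elementary if its limit set $\Lambda$ has more than two points. In that case $\Lambda$ is perfect, and for any non-empty open $U,U'\subset\Lambda$ some group element maps $\Lambda\setminus U$ into $U'$. Every non-elementary hyperbolic group acts in this way on its boundary [25,26].

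**Lemma 1.** *Condition (C) holds if $\Gamma$ is a non-elementary convergence group, or if $\Gamma=SL_n(\mathbb Z)$ with $n\ge2$. It holds for the Cartesian product of two graphs that satisfy it, and for the product of such a graph with a finite transitive graph.*

In particular, (C) holds for the Bethe lattice with $D\ge3$ and for every tiling $\{p,q\}$ with $(p-2)(q-2)>4$.

*Proof.* Suppose that $\Gamma$ acts on a space $\Lambda$ with subsets $U_1,\dots,U_k$ having two properties:

- (α) only a finite number $M_0$ of elements $g$ satisfy $gU_i\cap U_i\ne\emptyset$ for all $i$;
- (β) each $U_i$ is wide in $\Lambda$, in the same sense as above.

Fix $\xi\in\Lambda$ and put $\Pi(x)=\{g\xi:go=x\}$. This set is non-empty, has at most $s$ elements, where $s$ is the order of the stabilizer of $o$, and satisfies $\Pi(gx)=g\Pi(x)$. Define
$$
S_i=\{x:\Pi(x)\cap U_i\neq\emptyset\}.
$$
These sets are wide by (β). If $x_i\in gS_i$ for all $i$, then $g^{-1}$ maps one of the at most $s^k$ tuples in $\prod_i\Pi(x_i)$ into $\prod_iU_i$. By (α), each tuple admits at most $M_0$ such $g$. Hence (C) holds with $M=s^kM_0$.

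For a convergence group, take three non-empty open subsets of the limit set with disjoint closures. Then (α) follows from proper discontinuity. The complement of each set can be moved into each of $N$ disjoint open sets, which gives (β).

For $SL_n(\mathbb Z)$, take $\Lambda=\mathbb{RP}^{n-1}$ and small balls $U_i$ about $n+1$ points in general position. The group $PGL_n(\mathbb R)$ acts simply transitively on such tuples, so discreteness gives (α).

To verify (β), choose an integer vector $v$ with $[v]\in U_i$ and a primitive integer covector $\ell$ with $\ell(v)=0$. For large $m$, the matrix $1-mv\ell$ moves $\Lambda\setminus U_i$ into an arbitrarily thin neighborhood of the hyperplane $\ker\ell$. The group is transitive on primitive covectors, so this hyperplane can be moved to each of $N$ hyperplanes in general position. No point is close to $n$ of them, and (β) follows.

For a product of graphs, use the sets $S_i\times S_i'$, repeating sets if necessary to equalize $k$. On a finite factor, take $S_i'$ to be the whole graph. ∎

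## III. WAVEFUNCTION STATISTICS

### A. From the Bethe lattice to graphs with loops

We first explain the mechanism. Consider a normalized eigenfunction on a tree, and pick a site with probability $|\psi(x)|^2$. By Eq. (5), the disorder around this site is typical, except that one potential has been tuned to resonance. The branches at the site should therefore each carry a finite fraction of the weight, so the site is a center of $|\psi|^2$.

A probability measure on a tree has only a bounded number of such centers. A randomly picked site can be one of them only if these few sites carry a finite fraction of the weight. Hence $P_2$ cannot be small.

With loops, Eq. (7) replaces the counting of centers, and Lemma 2 below replaces the independence of branches.

**Theorem 1.** *Assume (C), let $\gamma$ be bounded, and let $\mathcal K\subset\mathcal D$ be compact.*

*(a) The set $\mathcal L$ is closed in $\mathcal D$, so every critical point belongs to it. There is a function $\theta$, depending on $\mathcal K$, with $\theta(t)\to0$ as $t\to\infty$, such that*
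$$
\mathbb P(Z>t)\le\theta(t)\qquad\text{on }\mathcal L\cap\mathcal K. \tag{8}
$$

*(b) There are $c,\eta_0>0$, depending on $\mathcal K$, such that*
$$
P_2(E,W;\eta)\ge c\qquad\text{on }\mathcal L\cap\mathcal K,\quad 0<\eta\le\eta_0. \tag{9}
$$
*For each $W$, the spectrum in $\mathcal L_W$ is almost surely pure point. For Borel sets $I\subset\mathcal L_W$ with $I\times\{W\}\subset\mathcal K$,*
$$
\mathbb E\sum_{E\in I}\sigma(\{E\})^2\ \ge\ c\,\mathbb E\,\sigma(I). \tag{10}
$$

*(c) At each point of $\mathcal M$, $Z=\infty$ almost surely and $P_2\to0$ as $\eta\to0$. On each compact subset of $\mathcal M$ there is $c'>0$ with*
$$
\mathbb P\big(\operatorname{Im}G(o,o)\ge c'\big)\ge c'\qquad\text{for all }0<\eta\le1.
$$
*For each $W$, the spectrum in $\mathcal M_W$ is almost surely purely absolutely continuous.*

The point spectrum is simple [22], so the left side of Eq. (10) equals $\mathbb E\sum_{E_n\in I}|\psi_n(o)|^4$. Equation (10) is thus a lower bound on the mean IPR of the true eigenfunctions in any energy window, however close that window is to a critical point.

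### B. Local estimates

Fix $\mathcal K$. For non-negative random variables, write $U\preceq U'$ if
$$
\mathbb P(U>tU')\to0\qquad(t\to\infty),
$$
uniformly in $(E,W)\in\mathcal K$ and $0<\eta\le1$. This relation is transitive and is preserved by finite sums and products. Let $\|\cdot\|_X$ be the $\ell^2$ norm on a deterministic set $X$ of sites, finite or infinite.

**Lemma 2.** *The following hold uniformly in $X$.*

*(a) For any fixed sites $x,y$, we have $\|\phi_y\|_X\preceq\|\phi_x\|_X$.*

*(b) Let $B$ be a fixed finite set, and let primes refer to the potential redrawn independently on $B$. Then $\|\phi_x\|_X\preceq\|\phi'_y\|_X$ for $x,y\in B$.*

By invariance, the estimates are unchanged when $x,y,B$ are translated together.

*Proof.* For (a) it suffices to treat neighbors $x,y$. By (F1) and Eq. (3), we have $|G(u,v)|\preceq1$ and $|V_u-w_u|\preceq1$ for all sites $u,v$.

We first show that $1\preceq|G(x,y)|$. Let $B_0$ consist of $x$ and its neighbors. The restriction of $G$ to $B_0$ is the inverse of the matrix
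$$
N_{B_0}=(H-z)_{B_0B_0}-A_{B_0B_0^c}\,G^{(B_0)}A_{B_0^cB_0}. \tag{11}
$$
By (F1), $|\det N_{B_0}|\preceq1$. Since $x$ has no neighbor outside $B_0$, the $(x,y)$ entry of this matrix equals $1$.

By Cramer's rule, $G(x,y)\det N_{B_0}$ is a polynomial $q$ in the $m=|B_0|-2$ potentials on $B_0\setminus\{x,y\}$. It is affine in each of them, and their full product has coefficient $\pm1$. Such a polynomial factors as $q=q_1(V_u+h)$, where $q_1$ is of the same type in $m-1$ variables and $h$ does not depend on $V_u$. Induction gives $\mathbb P(|q|<\varepsilon^m)\le Cm\varepsilon$, whatever the other coefficients are. Thus $1\preceq|G(x,y)|$, and also $1\preceq|\phi_y(x)|$.

Next, project Eq. (4) onto $\phi_y$ in $\ell^2(X)$. This gives
$$
\|G(\cdot,x)\|_X\ge|\tau(V_y)-\tau_0|\,\|\phi_y\|_X,\qquad \tau(v)=\frac{\phi_y(x)}{v-w_y},
$$
with $\tau_0$ independent of $V_y$. Note that
$$
|\tau(v)-\tau(v')|=\frac{|\phi_y(x)|\,|v-v'|}{|v-w_y|\,|v'-w_y|}.
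$$
If $|\phi_y(x)|\ge1/t$, the set of real $v$ with $|v-w_y|\le t$ and $|\tau(v)-\tau_0|\le\varepsilon$ therefore has diameter at most $2\varepsilon t^3$. Taking first $t$ large and then $\varepsilon$ small shows that $1\preceq|\tau(V_y)-\tau_0|$. Since $G(\cdot,x)=G(x,x)\phi_x$, part (a) follows.

For (b), redraw the potentials one at a time. Each intermediate potential has the original law. Before redrawing $V_u$, use (a) to pass to $\phi_u$, which this redrawing does not change. ∎

The next lemma is a lower bound on the density of states that holds for every exterior configuration.

**Lemma 3.** *There are a finite set $B\ni o$ and $c_0,\eta_0>0$ such that, on $\mathcal K$ and for $0<\eta\le\eta_0$,*
$$
\mathbb E\Big[\sum_{y\in B}\operatorname{Im}G(y,y)\ \Big|\ V_{B^c}\Big]\ge c_0. \tag{12}
$$
*In particular, $\mathbb E\operatorname{Im}G(o,o)\ge c_0/|B|$.*

*Proof.* The inequality survives enlargement of $B$. By compactness it suffices to prove it near one point $(E_*,W_*)\in\mathcal K$.

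Write $E_*=e+v$ with $e\in\operatorname{spec}A$ and $v\in W_*J$. Choose $\kappa>0$ so that, for $W$ near $W_*$, the density of $V_x$ is uniformly bounded below on $[v-17\kappa,v+17\kappa]$. Choose a finitely supported unit vector $f$ with $\|(A-e)f\|\le\kappa$. Let $B$ contain $o$, the support of $f$, and all neighbors of that support. Define $N=N_B$ as in Eq. (11).

Suppose that $|E-E_*|\le\kappa$, that $\eta\le\kappa$, and that $|V_u-v|\le\kappa$ on $B$. Then $Nf=(H-z)f$, so $\|Nf\|\le4\kappa$.

The function $F(s)=\langle f,(N-s)^{-1}f\rangle$ is analytic on the closed upper half-plane, has positive imaginary part there, and behaves as $-1/s$ at infinity. It is therefore the Stieltjes transform of the probability measure $\pi^{-1}\operatorname{Im}F(s)\,ds$. For $a=16\kappa$,
$$
\int\frac{a^2}{s^2+a^2}\,\frac{\operatorname{Im}F(s)}{\pi}\,ds=a\operatorname{Im}F(ia)=1-\operatorname{Re}\langle f,(N-ia)^{-1}Nf\rangle\ge\frac34 .
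$$
The weight $a^2/(s^2+a^2)$ is at most $1/2$ outside $[-a,a]$. Hence $\int_{-a}^a\operatorname{Im}F(s)\,ds\ge\pi/2$.

For real $s$, we have $\operatorname{Im}F(s)\le\sum_{y\in B}\operatorname{Im}G(y,y)$, where the right side is evaluated with all potentials in $B$ lowered by $s$. Integrate over $|s|\le a$ and over the cube $|V_u-v|\le\kappa$. The shifted potentials stay where their density is bounded below, and Eq. (12) follows. ∎

### C. Single wavefunction

We now carry out the counting. The energy and the disorder are allowed to vary together with $\eta$; this is what gives control of the critical point.

**Proposition 4.** *There is a function $\theta$, depending only on $\mathcal K$ and the model, with $\theta(t)\to0$ as $t\to\infty$ and the following property. Let $(E_j,W_j)\in\mathcal K$ converge to $(E,W)$, and let $0<\eta_j\le1$. Suppose that $\operatorname{Im}w_o$, evaluated at energy $E_j+i\eta_j$ and disorder $W_j$, tends to zero in probability. Then*
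$$
\mathbb P\big(Z(E,W)>t\big)\le\theta(t).
$$

*Proof.* We suppress the index $j$. Since $\operatorname{Im}w_o\ge\eta$, we have $\eta\to0$. Define
$$
\mu_x(u)=\frac{|\phi_x(u)|^2}{\|\phi_x\|^2},\qquad T(\mu)=\prod_{i=1}^k\mu(S_i),\qquad \mathbb Q[U]=\mathbb E[U\operatorname{Im}G(o,o)].
$$
The finite measure $\mathbb Q$ describes a wavefunction seen from a site picked with weight $|\psi|^2$. The number $T(\mu_o)$ measures how well $o$ serves as its center.

*Step 1. A typical site is a center: $1\preceq T(\mu_o)$.*

Fix $i$ and $\varepsilon>0$, and take $g_1,\dots,g_N$ from the definition of a wide set. Then
$$
\frac1N\sum_l\mu_o(\mathbb G\setminus g_lS_i)\le\varepsilon .
$$
By invariance, one of the sites $y=g_l^{-1}o$ satisfies $\mathbb E\,\mu_y(\mathbb G\setminus S_i)\le\varepsilon$. Thus $\mu_y(S_i)\ge1/2$ with probability at least $1-2\varepsilon$.

Lemma 2(a), applied with $X=S_i$ and with $X=\mathbb G$, gives $\mu_y(S_i)\preceq\mu_o(S_i)$. The site $y$ ranges over a finite set that depends only on $i$ and $\varepsilon$. As $\varepsilon$ is arbitrary, $1\preceq\mu_o(S_i)$.

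*Step 2. At resonance, nearby sites see the same wavefunction.*

Since $\operatorname{Im}G(o,o)=|G(o,o)|^2\operatorname{Im}w_o$, for every $t$ we have
$$
\mathbb Q\big(|G(o,o)|\le t\big)\le\mathbb E\min(t,\ t^2\operatorname{Im}w_o)\to0. \tag{13}
$$
Fix a site $x$. Equation (4) with $y=o$ gives
$$
\frac{\|G(\cdot,x)-\phi_o(x)G(\cdot,o)\|}{|\phi_o(x)|\,\|G(\cdot,o)\|}=\frac{R_x}{|G(o,o)|},\qquad R_x=\frac{\|G^{(o)}(\cdot,x)\|}{|\phi_o(x)|\,\|\phi_o\|}. \tag{14}
$$

Lemma 2(a) with $X=\{x\}$ gives $1\preceq|\phi_o(x)|$. The identity $G^{(o)}(\cdot,x)=G(x,x)\phi_x-G(x,o)\phi_o$, together with (F1) and Lemma 2(a), gives $\|G^{(o)}(\cdot,x)\|\preceq\|\phi_o\|$. Hence $R_x\preceq1$.

The variable $R_x$ does not depend on $V_o$, so by Eq. (5) it is also tight under $\mathbb Q$. By Eq. (13), the ratio in Eq. (14) tends to zero in $\mathbb Q$-measure.

If this ratio is at most $\varepsilon\le1/4$, then
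$$
\|\mu_x-\mu_o\|_1\le4\varepsilon,\qquad |\phi_o(x)|^2\operatorname{Im}G(o,o)\le2\operatorname{Im}G(x,x). \tag{15}
$$

*Step 3. Counting the centers.*

Let $X$ be a finite set, and put $\varepsilon=1/(4k|X|)$. Let $\mathcal G$ be the event that Eq. (15) holds for all $x\in X$. By Step 2, $\mathbb Q(\mathcal G^c)\to0$. On $\mathcal G$ we have $T(\mu_o)\le T(\mu_x)+1/|X|$.

For each $x\in X$ choose $g_x\in\Gamma$ with $g_xo=x$. Using Eq. (15), then invariance, and then Eqs. (7) and (5), we get
$$
\begin{aligned}
\mathbb Q\big[T(\mu_o)\|\phi_o\|_X^2\,1_{\mathcal G}\big]
&\le2\sum_{x\in X}\mathbb E\Big[\operatorname{Im}G(x,x)\Big(T(\mu_x)+\frac1{|X|}\Big)\Big]\\
&=2\,\mathbb Q\Big[1+\sum_{x\in X}\prod_{i}\mu_o(g_x^{-1}S_i)\Big]\\
&\le2(M+1)C .
\end{aligned} \tag{16}
$$

The variable $T(\mu_o)$ does not depend on $V_o$. Equation (5) and Markov's inequality therefore yield
$$
\limsup_j\mathbb Q\big(\|\phi_o\|_X^2>t\big)\le C\sup\mathbb P\big(T(\mu_o)<t^{-1/2}\big)+2(M+1)C\,t^{-1/2}=:\theta_1(t). \tag{17}
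$$
The supremum is over $\mathcal K$ and $0<\eta\le1$. By Step 1, $\theta_1(t)\to0$. The function $\theta_1$ does not depend on $X$.

*Step 4. Return to typical disorder.*

Take $B$ from Lemma 3 and redraw the potential on $B$. Conditioning on the original potential and using Eq. (12) gives
$$
c_0\,\mathbb P\big(\|\phi_o\|_X^2>t\big)\le\sum_{y\in B}\mathbb E\big[\operatorname{Im}G'(y,y);\ \|\phi_o\|_X^2>t\big].
$$
On the event in question, either $\|\phi_y'\|_X^2>\sqrt t$ or $\|\phi_o\|_X^2>\sqrt t\,\|\phi'_y\|_X^2$.

The first case is bounded by Eq. (17), translated to $y$. The second event does not depend on $V_y'$, so it is controlled by Eq. (5) and Lemma 2(b). Thus there is a function $\theta(t)\to0$ such that
$$
\limsup_j\mathbb P\big(\|\phi_o\|_X^2>t\big)\le\theta(t)\qquad\text{for every finite }X. \tag{18}
$$

*Step 5. Passing to the limit point.*

Realize all the operators with the same variables $\epsilon_x$, and fix $t$. Choose a subsequence whose $n$-th term satisfies $\|\phi_o\|^2_{X_n}\le t$ with probability at least $1-\theta(t)-1/n$, where $X_n$ is the ball of radius $n$ about $o$. With probability at least $1-\theta(t)$, infinitely many of these events occur.

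On that event, a further subsequence of $\phi_o$ converges pointwise to a function $\psi$. It satisfies $\|\psi\|^2\le t$ and $\psi(o)=1$, and $(H-E)\psi=0$ away from $o$, where $H$ has disorder $W$.

Put $\chi=\psi-\delta_o$, and let $H^{(o)}$ be $H$ with the site $o$ removed. Then $\chi$ lies in the domain of $H^{(o)}$, and $(H^{(o)}-E)\chi=-A\delta_o$. By the spectral theorem, $\|G^{(o)}A\delta_o\|\le\|\chi\|$ at energy $E+i\eta$, for every $\eta>0$. Hence $Z(E,W)\le t$ on this event. ∎

### D. Phase diagram

*Proof of Theorem 1.*

(a) At a point of $\mathcal L$ we have $\operatorname{Im}w_o\le\eta Z\to0$. Proposition 4, with constant $(E_j,W_j)$, gives Eq. (8).

Now let points of $\mathcal L$ converge to a point of $\mathcal D$. Choose $\eta_j$ so small that $\operatorname{Im}w_o\to0$ in probability along the sequence. Proposition 4 shows that the limit belongs to $\mathcal L$.

(b) Put $c_1=c_0/|B|$. By Eqs. (5), (6), (8) and Lemma 3,
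$$
P_2\ge\frac1t\Big(1-\frac{C\theta(t)}{c_1}\Big).
$$
Choosing $t$ large proves Eq. (9).

By Fubini's theorem, almost surely $Z<\infty$ at almost every $E\in\mathcal L_W$. By (F3), $\sigma$ gives no weight to the exceptional set and is purely atomic on the rest. The same holds at every site, so the spectrum in $\mathcal L_W$ is pure point.

By (F3) and Eq. (8), the part of $I$ where $Z>t$ has mean $\sigma$-measure at most $C\theta(t)|I|/\pi$. By Lemma 3, $\mathbb E\sigma(I)\ge c_1|I|/\pi$. Every other atom in $I$ has mass at least $1/t$. The same choice of $t$ proves Eq. (10).

(c) By Lemma 2(a), the event $\{Z<\infty\}$ is almost surely unchanged when $o$ is replaced by any other site. It is therefore $\Gamma$-invariant. The action of the infinite group $\Gamma$ on independent potentials is ergodic, so this event has probability $0$ or $1$.

On $\mathcal M$ we thus have $Z=\infty$ almost surely. Equations (5) and (6) then give $P_2\le(C/c_1)\,\mathbb E\|\phi_o\|^{-2}\to0$.

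Suppose that a compact subset of $\mathcal M$ admitted no $c''>0$ with $\mathbb P(\operatorname{Im}w_o\ge c'')\ge c''$ for all $0<\eta\le1$. Then $\operatorname{Im}w_o$ would tend to zero in probability along a convergent sequence of parameters. By Proposition 4, the limit would lie in $\mathcal L$, a contradiction. Since $|V_o-w_o|\preceq1$, the same kind of bound holds for $\operatorname{Im}G(o,o)$.

Finally, fix $W$. For almost every $E\in\mathcal M_W$, the limits $w_x(E+i0)$ exist and are finite almost surely. We have just shown that $\operatorname{Im}w_o(E+i0)>0$ with positive probability. Since $\operatorname{Im}w_x=\eta\|\phi_x\|^2$, Lemma 2(a) shows that this event is also invariant, so it has probability one. By Fubini's theorem and (F3), $\sigma$ is almost surely absolutely continuous on $\mathcal M_W$. The same holds at every site. ∎

## IV. EXISTENCE OF THE DELOCALIZED PHASE

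### A. From the Bethe lattice to graphs with loops

On a tree, delocalization sets in when the number of distant sites outweighs the decay of the Green function [15]. That comparison uses the factorization of $G$ along paths, which fails when there are loops.

We replace it by two inequalities. At a localized energy, the typical values of $|G(o,x)|$ must be summable over $x$. Just above the spectrum, on the other hand, $-G(o,x)$ is a sum of positive terms and is not summable. Analyticity in the energy connects the two.

Put $r=\|A\|=\sup\operatorname{spec}A$. Condition (C) implies $r<D$. Indeed, otherwise $\Gamma$ would be amenable [27], and there would be an invariant finitely additive probability measure on the sites. Each wide set would have measure one, so $\bigcap_iS_i$ would be infinite. This contradicts (C) with $x_1=\dots=x_k=o$.

**Theorem 2.** *Assume (C), let $\gamma$ be the box distribution on $[-\frac12,\frac12]$, and let $0<W<D-r$. Put $E_+=r+W/2$.*

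*(a) Every interval $(E_+-\kappa,E_+)$ with $\kappa>0$ contains an open subinterval of $\mathcal M_W$.*

*(b) For each $E\in\mathcal M_W$ there is a finite $W_c>W$ such that $(E,W')\in\mathcal M$ for $W\le W'<W_c$, while $(E,W_c)\in\mathcal L$. Consequently,*
$$
\lim_{\eta\to0}P_2(E,W';\eta)=0\quad(W\le W'<W_c),\qquad \liminf_{\eta\to0}P_2(E,W_c;\eta)>0 .
$$

For a tree, the condition on $W$ is the one familiar from Ref. [15].

### B. Resonances at a localized energy

At a point of $\mathcal L$, the vectors $\phi_x$ converge in $\ell^2$ as $\eta\to0$, and $w_x$ converges to a real number. Almost surely $V_x\ne w_x$, so $G(\cdot,x)$ also converges in $\ell^2$. In this subsection all quantities denote these limits. Equation (4), the bound (F1) for $G$, and Lemma 2 remain valid for them.

**Lemma 5.** *Let $\gamma$ be the box distribution, $(E,W)\in\mathcal L$, and $p>0$. If numbers $a_x\ge0$ satisfy $\mathbb P(|G(o,x)|\ge a_x)\ge p$ for all $x$, then $\sum_xa_x<\infty$.*

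*Proof.* Constants here may depend on $E,W,p$, but not on $x$.

The average of $\operatorname{Im}G(y,y)$ over $V_y$ is at most $C$. It tends to zero as $\eta\to0$ unless the limit $w_y$ satisfies $|w_y|\le W/2$. Lemma 3 and the reverse Fatou lemma therefore give
$$
\sum_{y\in B}\mathbb P\big(|w_y|\le W/2\ \big|\ V_{B^c}\big)\ge c_0/C .
$$

For each $x$, choose $g\in\Gamma$ with $go=x$ and redraw the potential on $gB$. For some $y=y(x)\in gB$,
$$
\mathbb P\big(|G(o,x)|\ge a_x,\ |w_y'|\le W/2\big)\ge\frac{pc_0}{C|B|}=:2c_2 .
$$

By Lemma 2(b) with $X=\{o\}$, we have $|G(o,x)|\preceq|\phi_x(o)|\preceq|\phi_y'(o)|$, uniformly in $x$. The norm $\|\phi_y\|$ has the law of $\sqrt Z$. By Eq. (4), the norms $\|G^{(y)}(\cdot,o)\|$ are also tight, uniformly in $y$.

We may now drop the primes. For a sufficiently large $t$, the event
$$
|w_y|\le W/2,\qquad |\phi_y(o)|\ge a_x/t,\qquad \|\phi_y\|\le t,\qquad \|G^{(y)}(\cdot,o)\|\le t
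$$
has probability at least $c_2$. It does not depend on $V_y$.

On this event put $b=|\phi_y(o)|\le t$, and require that
$$
\frac{Wb}{4t}\le|V_y-w_y|\le\frac{Wb}{2t}.
$$
One of the two intervals so defined lies inside $[-W/2,W/2]$. The requirement therefore has conditional probability at least $b/4t\ge a_x/4t^2$. When it is met, Eq. (4) gives
$$
|G(y,o)|\ge\frac{2t}{W},\qquad \|G(\cdot,o)\|\le t':=t+\frac{4t^2}{W}. \tag{19}
$$

Thus Eq. (19) holds for $y=y(x)$ with probability at least $c_2a_x/4t^2$. In any one configuration, it can hold for at most $(Wt'/2t)^2$ sites $y$. Each $y$ arises from a bounded number of sites $x$. Summing over $x$ proves the lemma. ∎

### C. The band edge

*Proof of Theorem 2.* Let $p_n(x)=D^{-n}A^n(o,x)$ be the law of the simple random walk after $n$ steps. For real $E$, define
$$
u_n(E)=\frac1n\sum_{x:\,p_n(x)>0}p_n(x)\ \mathbb E\ln\frac{|G(o,x;E+i0)|}{p_n(x)} .
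$$
This is defined for almost every $E$. By (F1), $\mathbb E\ln_+|G(o,x)|\le C_1$ for a constant $C_1$. The entropy of $p_n$ is at most $n\ln D$. Hence
$$
u_n(E)\le\ln D+C_1/n. \tag{20}
$$

*Localized energies.* Let $E\in\mathcal L_W$ and $0<p<1$. Let $a_x$ be the largest number in $[0,1]$ with $\mathbb P(|G(o,x)|\ge a_x)\ge p$. Then
$$
\mathbb E\ln|G(o,x)|\le(1-p)\ln a_x+C_1 .
$$
Jensen's inequality gives
$$
n\,u_n(E)\le(1-p)\ln\sum_xa_x+p\,n\ln D+C_1 .
$$
The sum is finite by Lemma 5. As $p$ is arbitrary,
$$
\limsup_nu_n(E)\le0\qquad(E\in\mathcal L_W). \tag{21}
$$

*Energies above the spectrum.* Let $E_0>E_+$ and $\lambda=E_0+W/2$. The expansion of $(E_0-V-A)^{-1}$ in powers of $A$ converges, and all its terms have non-negative entries. For every potential, therefore,
$$
|G(o,x;E_0)|\ge\lambda^{-n-1}A^n(o,x),
$$
and so
$$
\liminf_nu_n(E_0)\ge\ln(D/\lambda). \tag{22}
$$

*Comparison.* The spectrum lies in $[-E_+,E_+]$. Map the unit disk onto the complement of this interval by $z=\frac12E_+(\zeta+\zeta^{-1})$. Then
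$$
\frac1{E_+\cos\varphi-z}=-\frac{2\zeta}{E_+(1-\zeta^2)}\cdot\frac{1-\zeta^2}{1-2\zeta\cos\varphi+\zeta^2}.
$$
The last factor has positive real part.

By the spectral theorem, $G(o,x;z(\zeta))$ is thus $\zeta/(1-\zeta^2)$ times a linear combination of functions with positive real part. It belongs to the Hardy class $H^s$ for $s<1/2$. Its boundary values on the two sides of the interval have equal modulus, since $H$ is real.

The Poisson–Jensen inequality, averaged over the disorder and over $p_n$, gives
$$
u_n(E_0)\le\int_{-E_+}^{E_+}u_n(E)\,\omega_{E_0}(dE).
$$
Here $\omega_{E_0}$ is the harmonic measure of the interval seen from $E_0$. It is absolutely continuous, and it concentrates at $E_+$ as $E_0\downarrow E_+$.

Equations (20)–(22) and the reverse Fatou lemma now yield
$$
\ln\frac{D}{E_0+W/2}\ \le\ \omega_{E_0}\big([-E_+,E_+]\setminus\mathcal L_W\big)\,\ln D. \tag{23}
$$

For $\kappa\le W$, the interval $(E_+-\kappa,E_+)$ lies in the band defined by Eq. (2). If it were contained in $\mathcal L_W$, the right side of Eq. (23) would tend to zero as $E_0\downarrow E_+$. The left side tends to $\ln[D/(r+W)]>0$. Hence the interval meets $\mathcal M_W$, which is open by Theorem 1. This proves (a).

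For (b), the points $(E,W')$ with $W'\ge W$ all lie in $\mathcal D$. By (F2), they belong to $\mathcal L$ when $W'$ is large. Let $W_c$ be the infimum of those $W'\ge W$ for which $(E,W')\in\mathcal L$. Since $\mathcal L$ is closed, $(E,W_c)\in\mathcal L$, and so $W_c>W$. The statements about $P_2$ follow from Theorem 1. ∎

## V. SUMMARY

We have studied the Anderson model on infinite transitive graphs satisfying condition (C), with a bounded disorder density and for energies in the region (2). The main results are as follows.

- **The critical point is localized.** The localized phase is closed, and the IPR is locally uniformly bounded below on it. This proves the infinite-lattice form of the prediction $P_2\sim1$ at criticality [3–5] for every Bethe lattice with $D\ge3$, and extends it to hyperbolic lattices.
- **There are only two phases.** Every point that is not localized lies in an open phase with zero IPR and purely absolutely continuous spectrum.
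- **The transition takes place.** For box disorder with $W<D-\|A\|$, the delocalized phase is present arbitrarily close to the band edge. Increasing the disorder at such an energy leads to a critical point at which the IPR jumps.

Two further features of the picture in Ref. [3] follow directly.

First, $P_2(E,W;\eta)$ is continuous in $(E,W)$ at fixed $\eta>0$. By Eq. (9), a delocalized system therefore looks localized at any prescribed small resolution $\eta$, provided it is close enough to a critical point.

Second, the level width does not jump together with the IPR. At a critical energy $E_c$, the spectral theorem gives
$$
\int\frac{\operatorname{Im}w_o(E+i0)}{(E-E_c)^2}\,dE\le\pi Z(E_c,W)<\infty\qquad\text{almost surely}.
$$
In this integrated sense, the width vanishes faster than linearly at the mobility edge.

We have not determined critical exponents, the size of the jump, or whether the critical line is unique. The theorems concern infinite graphs and make no statement about individual eigenvectors of a finite RRG.

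Condition (C) resembles proper proximality in group theory [28]. We have not proved the result for general non-amenable graphs; the product of a tree with $\mathbb Z$ is an example that we do not treat. It is natural to ask whether non-amenability alone forces the critical point to be localized.

## References

[1] P. W. Anderson, Phys. Rev. **109**, 1492 (1958).

[2] F. Evers and A. D. Mirlin, Rev. Mod. Phys. **80**, 1355 (2008).

[3] K. S. Tikhonov and A. D. Mirlin, *Statistics of eigenstates near the localization transition on random regular graphs*, arXiv:1810.11444.

[4] M. R. Zirnbauer, Nucl. Phys. B **265**, 375 (1986).

[5] A. D. Mirlin and Y. V. Fyodorov, Nucl. Phys. B **366**, 507 (1991).

[6] T. Rizzo and M. Tarzia, *The localized phase of the Anderson model on the Bethe lattice*, arXiv:2406.18748.

[7] R. Abou-Chacra, P. W. Anderson, and D. J. Thouless, J. Phys. C **6**, 1734 (1973).

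[8] M. Baroni, G. Garcia Lorenzana, T. Rizzo, and M. Tarzia, *Corrections to the Bethe lattice solution of Anderson localization*, arXiv:2304.10365.

[9] A. Chen, J. Maciejko, and I. Boettcher, Phys. Rev. Lett. **133**, 066101 (2024).

[10] A. Altland, T. Micklitz, D. Sharma, M. Usoltcev, and C. Wille, *Theory of Anderson localization on the hyperbolic plane*, arXiv:2604.24917.

[11] M. Aizenman and S. Molchanov, Commun. Math. Phys. **157**, 245 (1993).

[12] M. Aizenman, J. H. Schenker, R. M. Friedrich, and D. Hundertmark, Commun. Math. Phys. **224**, 219 (2001).

[13] A. Klein, Adv. Math. **133**, 163 (1998).

[14] A. Klein and C. Sadel, Math. Nachr. **285**, 5 (2012).

[15] M. Aizenman and S. Warzel, J. Eur. Math. Soc. **15**, 1167 (2013); EPL **96**, 37004 (2011).

[16] V. Jakšić, Y. Last, and S. Warzel, *A note on extended states on the Bethe lattice*, arXiv:2609.06987.

[17] OpenAI, *Absolutely continuous spectrum for weak-disorder Anderson models in dimensions at least three*, preprint, github.com/openai/math (2026).

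[18] A. Aggarwal and P. Lopatto, *Mobility edge for the Anderson model on the Bethe lattice*, arXiv:2503.08949.

[19] S. Liu and P. Lopatto, *Mobility edge for the Anderson model on random regular graphs*, arXiv:2603.14230.

[20] R. M. Burton and M. Keane, Commun. Math. Phys. **121**, 501 (1989).

[21] I. Benjamini, R. Lyons, Y. Peres, and O. Schramm, Ann. Probab. **27**, 1347 (1999).

[22] V. Jakšić and Y. Last, Duke Math. J. **133**, 185 (2006).

[23] M. Aizenman and S. Warzel, Commun. Pure Appl. Math. **69**, 2195 (2016).

[24] B. Simon and T. Wolff, Commun. Pure Appl. Math. **39**, 75 (1986).

[25] P. Tukia, New Zealand J. Math. **23**, 157 (1994).

[26] B. H. Bowditch, *Convergence groups and configuration spaces*, in *Geometric Group Theory Down Under* (de Gruyter, Berlin, 1999), p. 23.

[27] H. Kesten, Math. Scand. **7**, 146 (1959).

[28] R. Boutonnet, A. Ioana, and J. Peterson, Ann. Sci. Éc. Norm. Supér. **54**, 445 (2021).
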